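# Multirate periodic $h_\infty$ state feedback transmits the fewest scalars among continuous encoders, up to a factor logarithmic in the plant order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder measures the state of a discrete-time linear plant of order $n$, and a remote controller sets its input. We ask how many real numbers per step must be transmitted to guarantee an $\ell_2$ gain $\gamma$. We make the standard assumptions of $h_\infty$ state feedback, let the disturbance enter every state, take $\gamma$ above the optimal gain, and count transmissions in the worst case over each horizon. Up to a logarithmic factor, the answer is a number $\rho$ obtained by continuing the Riccati iteration of periodic control past its first failure. Every continuous time-triggered encoder needs $\rho$ scalars per step, and every continuous event-triggered encoder needs $\rho/2$, whatever its memory and whatever the controller. A linear multirate periodic scheme attains the same $\gamma$ with at most $2(1+\ln n)\rho$. For linear time-triggered schemes the logarithm cannot be removed. Discontinuous schedulers with linear packets that improve $\gamma$ by a fixed factor obey the lower bound up to a further logarithm. We also give frequency-domain bounds that do not involve $n$.

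## I. Introduction

Event-triggered control (ETC) aims to deliver a specified performance with less communication than periodic control. For average quadratic costs it succeeds [1], [2]. For the $\ell_2$ gain, the schemes in [3], [4] never transmit more often than the optimal periodic controller, but some disturbances force them to transmit just as often. Antunes and Hespanha [5] proved that a strict improvement of both gain and rate is impossible, under restrictions on the memory and regularity of the policies. Among time-triggered schedules, the gain is determined by the longest interval between samples [6], [7].

In [5], every transmission carries the whole state and counts as one unit. This leaves open how much *data* a given $\ell_2$ gain requires. Some directions of the state need frequent updates and others hardly any, so the periodic benchmark itself may be wasteful. The closest work on this question is by Aspeel and coauthors [8], [9]. For linear schemes on a finite horizon, they show that the number of transmitted scalars is the rank of a block triangular matrix. They minimize this rank with nuclear norm heuristics, in [9] under an $\ell_2$ gain constraint. We know of no earlier design with a guarantee relative to the optimum, even among linear schemes. Counting bits is a different problem: finite alphabets preclude a finite gain for unstable plants [10], and the bounds in [11] concern an uncertain initial state without disturbances.

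Here we ask for the least number of scalars per step that attains a given gain, and whether nonlinear or event-triggered encoders need far fewer than linear periodic ones. The starting point is the Riccati iteration of [5], [7]. Its first negative eigenvalue determines the longest admissible period $h_1$, and [5] builds its worst-case disturbance from the corresponding eigenvector. The later negative eigenvalues define further times $h_1\le h_2\le\cdots$. We prove two statements about them:

- A continuous time-triggered encoder must send at least $i$ scalars in every $h_i$ consecutive steps.
- It suffices to send $n$ scalar streams with nested periods $p_i\le h_i$.

Both hold at the same gain, and the resulting rates differ by a factor of at most $2(1+\ln n)$. Allowing event-triggering with continuous encoders weakens the lower bound by a factor of two.

Several tools are classical. The use of the Borsuk–Ulam theorem comes from nonlinear approximation [12], and the completion of triangular contractions from [13], [14]. The determinant estimate in Lemma 5 adapts an argument used for greedy reduced bases [15]. The main new step is Lemma 4, which joins two causal designs with few extra scalars and no loss of gain.

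Section II sets up the problem and Section III states the results. Examples and conclusions follow in Sections IV and V. The auxiliary lemmas are proved in Section VI.

## II. Problem formulation

As in [5], the plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=Cx_t+Du_t,\qquad x_0=0, \tag{1}$$
with $x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $C^\top D=0$. Put $Q=C^\top C$ and $R=D^\top D$. We write $|\cdot|$ for the Euclidean norm, and call a matrix of norm at most one a contraction.

**Assumption 1.** The pair $(A,B)$ is controllable, the pair $(A,C)$ is observable, and $R$ is positive definite. □

At time $t$, an encoder that has seen $x_0,\dots,x_t$ sends a packet $y_t$ of $k_t\ge0$ real numbers. The controller chooses $u_t$ from $y_0,\dots,y_t$, empty packets included. Both are deterministic and may have unlimited memory. The encoder can therefore reconstruct past disturbances, and we write $y_t=\varphi_t(w_0,\dots,w_{t-1})$. An encoder and controller pair $\pi$ *attains* $\gamma$ if
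$$\sum_{t\ge0}|z_t|^2\le\gamma^2\sum_{t\ge0}|w_t|^2\quad\text{for all }w\in\ell_2 .$$
Its rate is
$$r_\pi=\limsup_{T\to\infty}\ \frac1T\,\sup_{w\in\ell_2}\sum_{t<T}k_t . \tag{2}$$

### A. Periodic control

Let $\gamma_h$ be the infimum of the attainable gains when the state is sent every $h$ steps, and fix $\gamma>\gamma_1$. Define
$$\begin{aligned}F_a(X)&=X+X(\gamma^2I-X)^{-1}X,\qquad F_o(X)=Q+A^\top XA,\\ F_c(X)&=F_o(X)-A^\top XB(R+B^\top XB)^{-1}B^\top XA .\end{aligned}$$
We use the following standard fact [16, Ch. 3], [5, Sec. II-A]. The sequence $P_0=0$, $P_{j+1}=F_c(F_a(P_j))$ increases to a solution $P$ of $P=F_c(F_a(P))$, and $\gamma^2I-P>0$.

The periodic analysis in [5], [7] runs the iteration
$$M_1=P,\qquad M_{k+1}=F_o(F_a(M_k))$$
until $\gamma^2I-M_k$ ceases to be positive definite. To go further, let $\chi_0=0$ and $\chi_{t+1}=A\chi_t+\xi_t$. For $\xi=(\xi_0,\dots,\xi_{\ell-1})$, set
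$$Z_\ell\,\xi=(C\chi_0,\dots,C\chi_{\ell-1},P^{1/2}\chi_\ell).$$
Let $\nu(\ell)$ be the number of singular values of $Z_\ell$ that exceed $\gamma$.

Eliminating $\xi_{\ell-1},\dots,\xi_0$ in turn from the form $\gamma^2|\xi|^2-|Z_\ell\xi|^2$ produces the pivots $\gamma^2I-M_k$. When these are invertible, the law of inertia gives
$$\nu(\ell)=\sum_{k=1}^{\ell}\#\{\text{negative eigenvalues of }\gamma^2I-M_k\}.$$
The results below do not need this invertibility. By Lemma 1, $\nu$ is nondecreasing and $\nu(1)=0$. Define
$$h_i=\sup\{\ell:\nu(\ell)<i\}\in\mathbb N\cup\{\infty\},\qquad \rho=\sup_{i\ge1}\frac{i}{h_i}. \tag{3}$$
If $\gamma_h<\gamma<\gamma_{h+1}$, then $h_1=h$. The periodic benchmark of [5] therefore uses $n/h_1$ scalars per step.

### B. Problem statement

The encoder must be restricted, since a Borel bijection can pack any vector into one number. We consider three classes of pairs.

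- **(T) Continuous time-triggered.** The sizes $k_t$ are fixed in advance, and each $\varphi_t$ is continuous.
- **(E) Continuous event-triggered.** Each $\varphi_t$ is a continuous map into some $\mathbb R^{N_t}$. Only its nonzero entries are sent, and $k_t$ is their number. Their positions reach the controller at no cost.
- **(L) Event-triggered with linear packets.** The size $k_t$ is any Borel function of $x_0,\dots,x_t$. The packet is a matrix with $k_t$ rows applied to $(w_0,\dots,w_{t-1})$. This matrix is a Borel function of $k_0,\dots,k_t$ and the earlier packets. The controller is Borel.

In (T) and (E) the controller is arbitrary. Class (E) lets the encoder decide both when and what to send. It contains, for example, a dead zone acting on a prediction error, combined with a continuous controller.

Class (L) allows hard thresholds. It contains the Borel pairs of [5], because $x_t$ is a linear function of $w$ plus a term known to the controller.

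The problem is to find the least rate that attains $\gamma$ in these classes. We compare it with $r_{\rm lin}$, the infimum of the rates of linear periodic pairs that attain $\gamma$.

*Remark 1.* In (2), the supremum is taken before the limit, so $r_\pi$ is the load that the network must be able to carry. In [5], the limit is taken for each fixed $w\in\ell_2$. The order is immaterial for time-triggered pairs. Our event-triggered bounds are claimed only for (2).

## III. Main results

**Theorem 1.** Suppose that Assumption 1 holds and $\gamma>\gamma_1$.

(i) Let $p_1,\dots,p_n$ be positive integers, each dividing the next, with $p_i\le h_i$. Then $\gamma$ is attained by a linear $p_n$-periodic pair that, for each $i$, sends one scalar every $p_i$ steps. Moreover, some linear periodic pair attains $\gamma$ with
$$r_\pi\le 2\sum_{i=1}^n\frac1{h_i}\le 2(1+\ln n)\,\rho . \tag{4}$$

(ii) A pair that attains $\gamma$ has $r_\pi\ge\rho$ if it is in class (T), and $r_\pi\ge\rho/2$ if it is in class (E).

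(iii) A pair in class (L) that attains $\gamma/\kappa$, with $\kappa>1$, satisfies
$$f_\kappa(r_\pi)\ge\rho\,\ln\frac{1+\kappa^2}{2},\qquad f_\kappa(r):=r\Big[2+\ln(1+\kappa^2)+2\ln\Big(1+\frac1r\Big)\Big],$$
where $f_\kappa(0)=0$. □

Thus every pair in class (E) that attains $\gamma$ can be replaced by a linear periodic pair that also attains $\gamma$, with at most $4(1+\ln n)$ times the rate. If $h_1=\dots=h_j<\infty$ and either $j=n$ or $h_{j+1}=\infty$, then the infimal rate in class (T) is exactly $j/h_1$. For $\kappa=2$, part (iii) gives $\rho\le r_\pi[4+2.2\ln(1+1/r_\pi)]$.

The construction uses the matrices
$$\begin{gathered}S=R+B^\top F_a(P)B,\qquad K=-S^{-1}B^\top F_a(P)A,\qquad L=(\gamma^2I-P)^{-1}P,\\ \bar A=(I+L)A,\qquad \bar B=(I+L)B,\qquad G=(\gamma^2I-P)^{-1/2},\qquad H=S^{1/2}K .\end{gathered}$$
Let $J_\ell$ be the matrix with block rows and columns indexed by $0,\dots,\ell-1$ whose $(t,s)$ block is $H\bar A^{t-s-1}G$ for $s<t$ and zero otherwise.

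A block matrix $\Lambda$ indexed by an interval $[a,b)$ is *admissible* for a schedule $(k_t)$ if
$$\Lambda=\sum_{a<t<b}\Psi_t\Phi_t , \tag{5}$$
where $\Phi_t$ has $k_t$ rows and vanishes on block columns $s\ge t$, and $\Psi_t$ vanishes on block rows $s<t$. The matrix $\Phi_t$ forms the packet at time $t$, and $\Psi_t$ describes how the controller uses it.

**Proof of Theorem 1.** (i) Let $k_t$ be the number of indices $i$ for which $p_i$ divides $t$. We claim that
$$\max_{a<t<b}k_t\ \ge\ \min\{n,\nu(b-a)\}\qquad\text{whenever }b-a\ge2 . \tag{6}$$
If the right side is $j\ge1$, then $b-a>h_j\ge p_j$. The integers strictly between $a$ and $b$ then include a multiple of $p_j$, at which $k_t\ge j$. This proves (6).

By Lemma 4, there is an admissible $\Lambda$ with $\|J_{p_n}-\Lambda\|\le1$. Lemma 1 turns it into the required pair, whose rate is $\sum_i1/p_i$.

To obtain (4), suppose first that $h_1<\infty$. For finite $h_i$, let $p_i$ be the largest number of the form $2^jh_1$ not exceeding $h_i$. Then $1/p_i\le2/h_i$, with a surplus of $1/h_1$ at $i=1$. For infinite $h_i$, take a common $p_i=2^jh_1$ so large that these terms fit into the surplus. If $h_1=\infty$, then $\|Z_\ell\|\le\gamma$ for every $\ell$, so $u=0$ attains $\gamma$ with no transmissions. The last inequality in (4) follows from $1/h_i\le\rho/i$.

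(ii), (iii) Fix $i$ with $h=h_i<\infty$. Apply Lemma 3 successively at $a=0,h,2h,\dots$, each time keeping the disturbances already chosen. Stopping after any number of windows gives a finitely supported $w$. Each window carries at least $i$ scalars in class (T), and at least $i/2$ in class (E).

In class (L), each window carries a number $k$ of scalars with
$$f_\kappa(k/h)\ge \frac ih\,\ln\frac{1+\kappa^2}{2}.$$
Since $f_\kappa$ is continuous and increasing, $f_\kappa(r_\pi)$ obeys the same bound. Taking the supremum over $i$ completes the proof. ∎

The second result removes the dependence on $n$. Put $\mathcal G(\lambda)=H(\lambda I-\bar A)^{-1}G$, and define the bandwidth of $\mathcal G$ at level $s>0$ by
$$b(s)=\frac1{2\pi}\int_0^{2\pi}\#\{\text{singular values of }\mathcal G(e^{\mathrm j\omega})\text{ above }s\}\,d\omega .$$
Let $\mathcal H(\bar A)=\sum_i\ln^+|\lambda_i(\bar A)|$, where $\ln^+=\max\{\ln,0\}$.

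**Theorem 2.** Suppose that Assumption 1 holds and $\gamma>\gamma_1$. Then
$$b(1)\ \le\ \rho\ \le\ r_{\rm lin}\ \le\ \inf_{0<\delta<1}\ \frac{1}{\ln(1/\delta)}\Big[\mathcal H(\bar A)+\int_\delta^\infty b(s)\,\frac{ds}{s}\Big].$$
□

The lower bound is the analogue of Landau's sampling density [17]. The upper bound limits the additional cost of causality and instability. For instance, suppose that $\mathcal H(\bar A)=0$ and $b(s)\le\beta s^{-\alpha}$ for all $s>0$ and some $\alpha>0$. Taking $\delta=e^{-1/\alpha}$ gives $r_{\rm lin}\le e\beta$, whatever the order of the plant.

**Proof.** By (3), $\rho\ge\nu(p)/(p-1)$ for every $p\ge2$. The right side tends to $b(1)$ by Lemmas 1 and 6. The middle inequality follows from Theorem 1(ii).

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J_p$. Lemmas 5 and 1 give a linear $p$-periodic pair that attains $\gamma$ with $n+N$ scalars per period, where $\sigma_1\cdots\sigma_N\ge1$. Hence
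$$N\ln(1/\delta)\le\sum_{i\le N}\ln(\sigma_i/\delta)\le\sum_i\ln^+(\sigma_i/\delta).$$
Divide by $p$, let $p\to\infty$, and apply Lemma 6. ∎

## IV. Examples

### A. Third order system

The third order plant in [5] has
$$A=\begin{bmatrix}0&1&0\\0&0&1\\-1&-2&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad Q=I,\qquad R=1 .$$
The values reported there are $\gamma_1=3.784$, $\gamma_4=13.185$ and $\gamma_5=15.908$. For $\gamma=14$ we thus have $h_1=4$, and the benchmark sends $3/4$ of a scalar per step.

The matrix $A$ has two unstable eigenvalues and a stable one, $\lambda\approx-0.5698$. The spectral projector of $\lambda$ has squared norm below $1.82$. Restrict $\xi$ to the subspace on which the unstable part of $\chi_\ell$ vanishes, which has codimension two. There,
$$|\chi_\ell|^2\le\frac{1.82}{1-\lambda^2}|\xi|^2\le2.7|\xi|^2,$$
and $\chi$ is square-summable when $\xi$ is extended by zero. With $c=\cos\omega$, the Frobenius norm gives
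$$\|(e^{\mathrm j\omega}I-A)^{-1}\|^2\le\frac{16+14c+8c^2}{1+4c+12c^2+8c^3}<23 .$$

Lemma 2 gives $P\le\gamma_1^2I\le14.4\,I$. By Parseval's identity, $|Z_\ell\xi|^2\le(23+14.4\cdot2.7)|\xi|^2\le\gamma^2|\xi|^2$ on this subspace. Hence $\nu(\ell)\le2$ for all $\ell$, and $h_3=\infty$.

Theorem 1 applies with $p_1=p_2=4$ and any multiple $p_3$ of $4$. The gain $14$ is therefore attained at rates arbitrarily close to $1/2$. No pair in class (T) attains it at a rate below $1/4$.

### B. Systems with many time scales

**Proposition 1.** Let $A=\operatorname{diag}(2,2^{1/2},\dots,2^{1/n})$ and $B=Q=R=I$, and put $H_n=\sum_{i\le n}1/i$. As $\gamma\to\infty$, we have $h_i=i\log_2\gamma+O(1)$ for $i\le n$, and eventually $h_{n+1}=\infty$. Every time-triggered pair with linear $\varphi_t$ that attains $\gamma>\gamma_1$ satisfies
$$r_\pi\ge\frac{2H_n\ln2}{\ln(1+4\gamma^2)} .$$
Consequently, $\liminf_{\gamma\to\infty}r_{\rm lin}/\rho\ge H_n$. □

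The proof is in Section VI. It follows that the logarithm in (4) cannot be removed. On the same plants, for large $\gamma$, the full-state benchmark sends at least $(1-o(1))\,n/(2H_n)$ times as many scalars as the pair of Theorem 1.

## V. Concluding remarks

The negative eigenvalues of one Riccati iteration determine, within a factor $O(1+\ln n)$, how many scalars per step a continuous encoder needs to attain a given $\ell_2$ gain. Within this factor, the conclusion of [5] persists when scalars are counted as in (2), with no restriction on memory. The benchmark, however, must be a multirate periodic controller, since sending the full state can be far from optimal.

We have not determined the exact optimal rate for general plants. It also remains open whether nonlinear or event-triggered encoders can save the logarithmic factor in Proposition 1.

## VI. Proofs

Assumption 1 and $\gamma>\gamma_1$ hold throughout. Lemmas 1 and 2 rest on the usual completion of squares, as in [5]. Lemma 3 gives the lower bounds, and Lemmas 4 and 5 give the two constructions.

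**Lemma 1.**

(a) Exactly $\nu(\ell)$ singular values of $J_\ell$ exceed one. In particular, $\nu$ is nondecreasing and $\nu(1)=0$.

(b) Suppose that $\Lambda$ is admissible on $[0,p)$ for $k_1,\dots,k_{p-1}$, and that $\|J_p-\Lambda\|\le1$. Then $\gamma$ is attained by a linear $p$-periodic pair that sends $n$ scalars at each multiple of $p$ and $k_t$ scalars $t$ steps later.

**Proof.** Put $v_t=G^{-1}(w_t-L(Ax_t+Bu_t))$, so that $x_{t+1}=\bar Ax_t+\bar Bu_t+Gv_t$. Completing the square in $w_t$ and then in $u_t$, and summing over $t$, gives
$$\sum_{t<T}(|z_t|^2-\gamma^2|w_t|^2)+x_T^\top Px_T=\sum_{t<T}(|S^{1/2}u_t-Hx_t|^2-|v_t|^2). \tag{7}$$

For $u=0$, the map $w\mapsto v$ is linear and invertible, and (7) reads $|Z_\ell w|^2-\gamma^2|w|^2=|J_\ell v|^2-|v|^2$. The two forms have the same inertia. Since $J_1=0$ and $J_\ell$ is a submatrix of $J_{\ell+1}$, part (a) follows.

For (b), measure time from the start of the current period, at which the state is sent. The controller initializes $\bar x$ at this state and runs $\bar x_{t+1}=\bar A\bar x_t+\bar Bu_t$. The stacked vector of the terms $H(x_t-\bar x_t)$ is then $J_pv$.

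At time $t$, the encoder sends $y_t=\Phi_tv$, which involves only past values of $v$. The controller applies
$$u_t=K\bar x_t+S^{-1/2}\Big(\sum_{0<s\le t}\Psi_sy_s\Big)_t=K\bar x_t+S^{-1/2}(\Lambda v)_t .$$
Each period contributes $|(\Lambda-J_p)v|^2-|v|^2\le0$ to the right side of (7). Letting $T\to\infty$ along multiples of $p$ proves the claim. ∎

**Lemma 2.** If a pair attains $\gamma'\le\gamma$, then for every $w$ and $T$,
$$\sum_{t<T}|z_t|^2+x_T^\top Px_T\le\gamma'^2\sum_{t<T}|w_t|^2 .$$
In particular, $P\le\gamma_1^2I$.

**Proof.** Fix $j$. For $T\le t<T+j$, put $i=T+j-1-t$ and replace the disturbance by
$$w_t=(\gamma^2I-P_i)^{-1}P_i(Ax_t+Bu_t).$$
Set it to zero afterwards. The pair is deterministic, so this defines a finitely supported sequence. At these $j$ times, completion of squares gives
$$|z_t|^2-\gamma^2|w_t|^2+x_{t+1}^\top P_ix_{t+1}\ge x_t^\top P_{i+1}x_t .$$

Summing, and using $\gamma'\le\gamma$, we obtain $\sum_{t\ge T}(|z_t|^2-\gamma'^2|w_t|^2)\ge x_T^\top P_jx_T$. The same sum over all $t\ge0$ is nonpositive. Letting $j\to\infty$ proves the inequality. For the last claim, take $T=1$ and let $\gamma'\downarrow\gamma_1$. ∎

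**Lemma 3.** Let $h=h_i<\infty$, and fix $a\ge0$ and $w_0,\dots,w_{a-1}$. One can choose $w_a,\dots,w_{a+h-1}$ so that $k=k_{a+1}+\dots+k_{a+h}$ satisfies:

(a) $k\ge i$, if the pair is in class (T) and attains $\gamma$;

(b) $2k\ge i$, if the pair is in class (E) and attains $\gamma$;

(c) $h\,f_\kappa(k/h)\ge i\ln\frac{1+\kappa^2}2$, if the pair is in class (L) and attains $\gamma/\kappa$ with $\kappa>1$.

**Proof.** Let $Z=Z_{h+1}$. Since $\nu(h+1)\ge i$, there are an $i$-dimensional subspace $\mathcal U$ and a number $\sigma>\gamma$ with $|Z\xi|\ge\sigma|\xi|$ on $\mathcal U$.

Continue the disturbance by $(w_a,\dots,w_{a+h})=\xi\in\mathcal U$. The packets $y(\xi)=(y_{a+1},\dots,y_{a+h})$ do not depend on $w_{a+h}$, so this last value can be discarded afterwards. By linearity of the plant,
$$(z_a,\dots,z_{a+h},P^{1/2}x_{a+h+1})=Z\xi+d,$$
where $d$ depends on $\xi$ only through $y(\xi)$. Let $\gamma'$ be the gain attained and put $c=\sum_{t<a}|w_t|^2$. Lemma 2 gives
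$$|Z\xi+d|^2\le\gamma'^2(|\xi|^2+c). \tag{8}$$
Let $k$ be the largest count over $\xi\in\mathcal U$. If the counts are unbounded, there is nothing to prove.

(a), (b) Suppose that $y(\xi)=y(-\xi)$. Averaging (8) over $\pm\xi$ gives $\sigma^2|\xi|^2\le\gamma^2(|\xi|^2+c)$. Hence $y$ separates antipodal points on every sufficiently large sphere of $\mathcal U$.

By the Borsuk–Ulam theorem, a continuous map from such a sphere to $\mathbb R^{k'}$ with $k'<i$ identifies some antipodal pair. This proves (a).

In case (b), $y(\xi)-y(-\xi)$ has at most $2k$ nonzero entries. Let $\Gamma$ be a Vandermonde matrix with $2k$ rows and distinct nodes. Its kernel contains no nonzero vector with at most $2k$ nonzero entries. Hence the continuous map $\Gamma y$ also separates antipodal points, and $2k\ge i$.

(c) Let $\hat\xi$ minimize $|Z\hat\xi+d|$ over $\mathcal U$. Then $|Z\xi+d|\ge\gamma|\xi-\hat\xi|$, and (8) gives
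$$\kappa^2|\xi-\hat\xi|^2\le|\xi|^2+c . \tag{9}$$

There are $\binom{h+k}{k}$ patterns $\theta=(k_{a+1},\dots,k_{a+h})$ with sum at most $k$. Let $\hat\xi_\theta$ be the estimate obtained by running the packet rule and the controller with the sizes forced to equal $\theta$. Every $\xi$ satisfies (9) with $\hat\xi=\hat\xi_\theta$ for at least one pattern.

Write $\mathbb E_s$ for expectation under the centered isotropic Gaussian law on $\mathcal U$ with variance $s$. The estimate $\hat\xi_\theta$ is a function of at most $k$ linear measurements, each chosen from the earlier ones. Conditioning on them successively leaves an isotropic Gaussian on an affine subspace of dimension at least $i-k$. Therefore
$$\mathbb E_{2s}\exp\Big(-\frac{\kappa^2|\xi-\hat\xi_\theta|^2}{4s}\Big)\le(1+\kappa^2)^{-(i-k)/2}.$$
Under variance $s$, the probability that (9) holds for a given $\theta$ is thus at most
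$$\mathbb E_s\exp\frac{|\xi|^2+c-\kappa^2|\xi-\hat\xi_\theta|^2}{4s}\le e^{c/(4s)}\,2^{i/2}(1+\kappa^2)^{-(i-k)/2}.$$

These probabilities sum to at least one. Letting $s\to\infty$ and taking logarithms, we obtain
$$i\ln\frac{1+\kappa^2}{2}\le k\ln(1+\kappa^2)+2\ln\binom{h+k}{k}.$$
This forces $k\ge1$. The bound $\binom{h+k}{k}\le(e(1+h/k))^k$ then gives (c). ∎

**Lemma 4.** If a schedule satisfies (6), then on every interval $[a,b)$ there is an admissible $\Lambda$ with $\|J_{b-a}-\Lambda\|\le1$.

**Proof.** We use induction on $b-a$, starting from $J_1=0$. Choose $\tau\in(a,b)$ at which $k_t$ is largest, and put $k=k_\tau$. Splitting the interval at $\tau$ gives
$$J_{b-a}=\begin{bmatrix}J^{(1)}&0\\X&J^{(2)}\end{bmatrix}.$$
The block $X$ factors through the state at time $\tau$, so $\operatorname{rank}X\le n$.

By induction, there are admissible matrices $\Psi^{(j)}\Phi^{(j)}$ on the two parts, written with the factors of (5) stacked, such that $E_j=J^{(j)}-\Psi^{(j)}\Phi^{(j)}$ is a contraction for $j=1,2$.

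If $k\ge n$, the packet at time $\tau$ reproduces $X$ and leaves the error $\operatorname{diag}(E_1,E_2)$, which is a contraction. Otherwise, (6) gives $k\ge\nu(b-a)$, and we proceed in four steps.

*Step 1: the remaining coupling.* Let the columns of $V_1$ and $V_2$ be orthonormal bases of $\ker\Phi^{(1)}$ and $\ker\Psi^{(2)\top}$, respectively. Then
$$J^{(1)}V_1=E_1V_1,\qquad V_2^\top J^{(2)}=V_2^\top E_2 .$$
Put
$$N=V_2^\top XV_1,\qquad \Delta_1=(I-E_1^\top E_1)^{1/2},\qquad \Delta_2=(I-E_2E_2^\top)^{1/2}.$$

By Lemma 1, the quadratic form $2\zeta^\top J_{b-a}v-|v|^2-|\zeta|^2$ has $\nu(b-a)\le k$ positive eigenvalues. Substitute
$$v=(V_1\alpha,\ E_2^\top V_2\beta),\qquad \zeta=(E_1V_1\alpha,\ V_2\beta).$$
Then $\zeta^\top J_{b-a}v=|E_1V_1\alpha|^2+\beta^\top N\alpha+|E_2^\top V_2\beta|^2$, and the form becomes
$$2\beta^\top N\alpha-|\Delta_1V_1\alpha|^2-|\Delta_2V_2\beta|^2 . \tag{10}$$
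So (10) has at most $k$ positive eigenvalues.

*Step 2: removing $k$ directions.* For $\epsilon>0$, put $R_j=(V_j^\top\Delta_j^2V_j+\epsilon I)^{1/2}$. The form $2\beta^\top N\alpha-|R_1\alpha|^2-|R_2\beta|^2$ lies below (10). Hence $R_2^{-1}NR_1^{-1}$ has at most $k$ singular values above one. Deleting them from its singular value decomposition and undoing the scaling gives $N_\epsilon$ with
$$\operatorname{rank}(N-N_\epsilon)\le k,\qquad |\beta^\top N_\epsilon\alpha|\le|R_1\alpha|\,|R_2\beta| .$$

These matrices remain bounded as $\epsilon\to0$. Any limit point $N_0$ satisfies
$$\operatorname{rank}(N-N_0)\le k,\qquad |\beta^\top N_0\alpha|\le|\Delta_1V_1\alpha|\,|\Delta_2V_2\beta| .$$
The second property says that $N_0$ defines a bilinear form of norm at most one on the ranges of $\Delta_1V_1$ and $\Delta_2V_2$. Extending it by zero on their orthogonal complements gives a contraction $U$ with $N_0=V_2^\top\Delta_2U\Delta_1V_1$. If either kernel is trivial, take $U=0$.

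*Step 3: the new error.* Define
$$E=\begin{bmatrix}E_1&0\\\Delta_2U\Delta_1&E_2\end{bmatrix}.$$
Since $[\Delta_2\ \ E_2]$ has orthonormal rows,
$$|Ev|^2\le|E_1v_1|^2+|U\Delta_1v_1|^2+|v_2|^2\le|v_1|^2+|v_2|^2 .$$
So $E$ is a contraction.

*Step 4: admissibility.* Put $Y=X-\Delta_2U\Delta_1$, so that $V_2^\top YV_1=N-N_0$. Then
$$Y=Y(I-V_1V_1^\top)+(I-V_2V_2^\top)YV_1V_1^\top+V_2(N-N_0)V_1^\top .$$
The first term vanishes on $\ker\Phi^{(1)}$, so it equals $Y_1\Phi^{(1)}$ for some $Y_1$. The range of the second lies in that of $\Psi^{(2)}$, so it equals $\Psi^{(2)}Y_2$ for some $Y_2$. Hence
$$J_{b-a}-E=\begin{bmatrix}\Psi^{(1)}\\Y_1\end{bmatrix}\begin{bmatrix}\Phi^{(1)}&0\end{bmatrix}+\begin{bmatrix}0\\\Psi^{(2)}\end{bmatrix}\begin{bmatrix}Y_2&\Phi^{(2)}\end{bmatrix}+\begin{bmatrix}0&0\\V_2(N-N_0)V_1^\top&0\end{bmatrix}.$$

The first term reuses the earlier packets from time $\tau$ on. The second adds data from before $\tau$ to the later packets, without changing their sizes. The third has rank at most $k$ and is carried by the packet at time $\tau$. So $\Lambda=J_{b-a}-E$ is admissible. ∎

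**Lemma 5.** For every $p$, there are a schedule with $N=k_1+\dots+k_{p-1}$ and an admissible $\Lambda$ such that $\|J_p-\Lambda\|\le1$ and the product of the $N$ largest singular values of $J_p$ is at least one. An empty product equals one.

**Proof.** Let $J^{\le t}$ be $J_p$ with its block rows after $t$ set to zero. For $t=1,\dots,p-1$, repeat the following step as long as possible. Find a unit vector $v$ that is annihilated by all rows selected so far and has $|J^{\le t}v|>1$. Put $\zeta=J^{\le t}v/|J^{\le t}v|$, and add the row $\zeta^\top J_p$ to $\Phi_t$.

This row involves only block columns before $t$. It does not annihilate $v$, so it is independent of the earlier rows, and the process terminates.

Let $v^1,\dots,v^N$ and $\zeta^1,\dots,\zeta^N$ be the selected vectors. The matrix with entries $\zeta^{i\top}J_pv^j$ is triangular, and its diagonal entries exceed one. By Hadamard's inequality, $N$ unit vectors span a volume of at most one. The determinant of this matrix is therefore at most the product of the $N$ largest singular values of $J_p$, which proves the product bound.

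It remains to construct $\Lambda$. Let $\mathcal N_t$ be the common kernel of $\Phi_1,\dots,\Phi_t$, and let $J^t$ be block row $t$ of $J_p$. We choose block rows $E^0=0,E^1,\dots$ that stack to a contraction and satisfy $E^t=J^t$ on $\mathcal N_t$.

Given the stack $E^{<t}$, put $\Delta=(I-(E^{<t})^\top E^{<t})^{1/2}$. For $v\in\mathcal N_t$, the stopping rule gives
$$|J^tv|^2\le|v|^2-|E^{<t}v|^2=|\Delta v|^2 .$$
Hence $J^t=U\Delta$ on $\mathcal N_t$ for some contraction $U$, and $E^t=U\Delta$ has the required properties.

Block row $t$ of $\Lambda=J_p-E$ vanishes on $\mathcal N_t$. It is therefore a combination of the rows of $\Phi_1,\dots,\Phi_t$, so $\Lambda$ is admissible. ∎

**Lemma 6.** Let $p\,b_p(s)$ be the number of singular values of $J_p$ above $s$. Then $b_p(s)\to b(s)$ for every $s>0$. Moreover, for every $\delta>0$,
$$\limsup_{p\to\infty}\frac1p\sum_i\ln^+\frac{\sigma_i(J_p)}{\delta}\le\mathcal H(\bar A)+\int_\delta^\infty b(s)\frac{ds}{s}.$$

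**Proof.** The matrix $J_p$ maps $v$ to $(He_t)_{t<p}$, where $e_{t+1}=\bar Ae_t+Gv_t$ and $e_0=0$. Choose $\theta$ so that $e^{\mathrm j\theta}$ is not an eigenvalue of $\bar A^p$. Replacing $e_0=0$ by $e_p=e^{\mathrm j\theta}e_0$ changes the map by rank at most $n$.

The new map is block diagonal in the orthogonal basis $(e^{\mathrm j\omega t})_{t<p}$, where $p\omega\equiv\theta \pmod{2\pi}$. Its blocks are $\mathcal G(e^{\mathrm j\omega})$. By interlacing, $b_p(s)$ differs by at most $n/p$ from a Riemann sum for $b(s)$. Since $\mathcal G$ is rational, the integrand is piecewise constant with finitely many pieces. Hence $b_p(s)\to b(s)$.

Next, discard the unobservable modes of $(\bar A,H)$. This changes neither $J_p$ nor $\mathcal G$, preserves controllability, and does not increase $\mathcal H(\bar A)$. Consider the Kalman filter for $He_t$ observed in white noise of covariance $\delta^2I$, with $v$ standard white noise. We use three standard facts [18]:

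- The determinant of the output covariance $\delta^2I+J_pJ_p^\top$ is the product of the determinants of the innovation covariances.
- Since $e_0=0$, these covariances increase to their stationary value $\Omega$.
- The stationary predictor gain $K_f$ makes $\bar A-K_fH$ Schur. On the unit circle, $\delta^2I+\mathcal G\mathcal G^*=\mathcal F\Omega\mathcal F^*$, where $\mathcal F(\lambda)=I+H(\lambda I-\bar A)^{-1}K_f$.

Now $\det\mathcal F(\lambda)=\det(\lambda I-\bar A+K_fH)/\det(\lambda I-\bar A)$. By Jensen's formula, the mean of $\ln|\det\mathcal F|$ on the unit circle is $-\mathcal H(\bar A)$. Therefore
$$\frac1{2p}\ln\det(I+\delta^{-2}J_pJ_p^\top)\le\mathcal H(\bar A)+\int_0^\infty\frac{s\,b(s)}{\delta^2+s^2}\,ds . \tag{11}$$

Finally, the function $g(s)=\ln^+(s/\delta)-\frac12\ln(1+s^2/\delta^2)$ vanishes at zero and has an integrable derivative on $(0,\infty)$. Since $b_p\le m$, dominated convergence gives
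$$\frac1p\sum_ig(\sigma_i(J_p))=\int_0^\infty g'b_p\,ds\longrightarrow\int_0^\infty g'b\,ds .$$
Adding this to (11) proves the lemma. ∎

**Proof of Proposition 1.** The plant is a direct sum of scalar plants with poles $a=2^{1/i}$. The matrix $P$ is diagonal, with $I\le P\le\gamma_1^2I$.

For each scalar plant, $a^{\ell-1}\le\|Z_\ell\|\le c\,a^\ell$, with $c$ independent of $\ell$ and $\gamma$. On the hyperplane $\chi_\ell=0$, we have $\chi_t=-\sum_{s\ge t}a^{t-1-s}\xi_s$, and so $|Z_\ell\xi|\le|\xi|/(a-1)$. For large $\gamma$, only one singular value can therefore exceed $\gamma$, and it first does so at $\ell=\log_a\gamma+O(1)$. This gives the stated values of $h_i$, and $\rho\log_2\gamma\to1$.

Now take a time-triggered pair with linear $\varphi_t$ that attains $\gamma$, and work on a finite horizon. Let $X_t$ map $w$ to the uncontrolled state at time $t$. Let $\mathcal P_t$ be the orthogonal projector onto the common kernel of $\varphi_0,\dots,\varphi_t$. Put
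$$\Sigma_t=X_t\mathcal P_tX_t^\top,\qquad \Pi_{t+1}=X_{t+1}\mathcal P_tX_{t+1}^\top=A\Sigma_tA^\top+I .$$
The last equality holds because the packets up to time $t$ do not involve $w_t$.

For $w$ in the range of $\mathcal P_t$, the inputs up to time $t$ agree with those for $w=0$. These inputs vanish, since $w=0$ forces $z=0$ and $R>0$. Lemma 2 and $P\ge I$ then give $\Pi_{t+1}\le\gamma^2I$.

The difference $\Pi_{t+1}-\Sigma_{t+1}$ is positive semidefinite with rank at most $k_{t+1}$. Also, $A(\Sigma_t+I/4)A^\top\le\Pi_{t+1}$, because $\|A\|=2$. With $d_t=\det(\Sigma_t+I/4)$, it follows that
$$(\det A)^2d_t\le\det(\Pi_{t+1}+I/4)\le(1+4\gamma^2)^{k_{t+1}}d_{t+1}.$$
The numbers $d_t$ lie between $4^{-n}$ and $(\gamma^2+1/4)^n$, and $\det A=2^{H_n}$. Taking logarithms and averaging over $t$ gives the bound on $r_\pi$. ∎

## References

[1] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE Conf. Decision and Control*, 2002.

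[2] D. J. Antunes and B. A. Khashooei, "Consistent event-triggered methods for linear quadratic control," *IEEE Conf. Decision and Control*, 2016.

[3] M. H. Balaghi I., D. J. Antunes, and W. P. M. H. Heemels, "An $\ell_2$-consistent event-triggered control policy for linear systems," *Automatica*, 2021.

[4] L. Mi and L. Mirkin, "$H_\infty$ event-triggered control with performance guarantees vis-à-vis the optimal periodic solution," *IEEE Trans. Automatic Control*, 2022.

[5] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[6] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," arXiv:1510.00184, 2015.

[7] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031, 2023.

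[8] A. Aspeel, J. Nylof, J. S. Li, and N. Ozay, "A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback," *IEEE Control Systems Letters*, 2023.

[9] A. Aspeel, L. Bako, and N. Ozay, "Minimal L2-consistent data-transmission," arXiv preprint, 2024.

[10] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Systems & Control Letters*, 2006.

[11] V. Malik, V. Kostina, and B. Hassibi, "Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty," arXiv:2609.21270, 2026.

[12] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, 1989.

[13] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Functional Analysis*, 1978.

[14] C. Davis, W. M. Kahan, and H. F. Weinberger, "Norm-preserving dilations and their applications to optimal error bounds," *SIAM J. Numerical Analysis*, 1982.

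[15] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constructive Approximation*, 2013.

[16] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, Birkhäuser, 1991.

[17] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Mathematica*, 1967.

[18] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Prentice-Hall, 1979.
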